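\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LM}{\mathcal{L}_{m,n}}

\title{Limited Memory Quasi-Newton Updates That Converge To The Optimal Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A limited memory quasi-Newton method can be built by following each secant update with a reduction to the nearest matrix of the form shift plus rank $m$. Each reduction is optimal, but it sees only the current approximation. We ask whether the reductions add up to an optimal approximation of the Hessian itself. Take $m\ge2$, a constant Hessian that is not of this form, and steps that explore all directions. We show that among all Broyden updates with a fixed parameter, the SR1 update, and all Schatten norms, only SR1 with the trace norm can give a convergent sequence of matrices. With Gaussian steps and a shift below the spectrum, this combination almost surely attains the optimal error for that shift in the limit. After $O(r/\varepsilon+r\log r)$ Gaussian or randomly pivoted steps, its expected error is within a factor $(1+\varepsilon)4m/(4m-r)$ of the best rank $r$ error, for every $r\le m$. For $r=m$ the constant is $4/3$, and this is sharp for random pivots. Finally, by aggregating curvature pairs, we obtain the factor $1+\varepsilon$ at rank $m$ from one pass over $\widetilde O(m/\varepsilon)$ Gaussian pairs with $O(m)$ stored vectors. The Nystr\"om method stores $\Theta(m/\varepsilon)$ vectors for the same guarantee.
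\end{abstract}

\section{Introduction}

A quasi-Newton method learns about a Hessian from a stream of curvature pairs $(s_k,y_k)$. With full memory, this process is well understood. The SR1 matrices converge to the Hessian if the steps are uniformly linearly independent \cite{CGT}, and explicit rates are known for SR1 and BFGS with greedy or random steps \cite{RN,LYZ}. With limited memory, comparable results are available when the steps lie in a subspace of low dimension \cite{BCZ}, or under structural assumptions on the approximation error \cite{GMK}. In general the Hessian does not fit in memory, and the most that can be learned is its best approximation among the matrices that do.

Berglund and Johansson \cite{BJ} described these best approximations. They considered the set $\LM$ of symmetric $n\times n$ matrices that equal a scaled identity plus a matrix of rank at most $m$, and computed its nearest point to a given matrix in several dissimilarity measures. Their quasi-Newton methods alternate between a Broyden class update and a reduction to this nearest point. They implemented BFGS with the Frobenius and $l^2$ norms, and left open which updates and measures work well together.

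What is reduced in such a method is never the Hessian. It is an approximation that has itself been reduced many times, and it is not clear that anything optimal survives. Repeated truncation has been used with Broyden's method for nonlinear equations \cite{VDR} and in incremental principal component analysis, where it is known that it can converge to the wrong subspace \cite{ACLS}. It is therefore natural to ask whether repeated optimal reductions lead to an optimal approximation of the Hessian, and how many pairs this takes.

The closest quantitative results come from low-rank approximation of positive semidefinite matrices in the trace norm. There, SR1 without reductions is known as the Nystr\"om method. Tropp, Yurtsever, Udell and Cevher \cite{TYUC} showed that $m$ stored Gaussian pairs give an expected error of at most $1+r/(m-r-1)$ times the best rank $r$ error. With $m$ stored columns, the factor $(m+1)/(m+1-r)$ is attainable \cite{GS}, and for $m=r$ no choice of columns can guarantee a factor below $r+1$ \cite{DRVW}. Randomly pivoted Cholesky, which is SR1 with coordinate steps drawn according to the diagonal of the residual, was analyzed by Chen, Epperly, Tropp and Webber \cite{CETW} and more recently in \cite{Epp,KI}. All of these methods store at least of the order of $r/\varepsilon$ vectors to reach the factor $1+\varepsilon$, and so does the Frequent Directions sketch \cite{FD}.

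Oja's method and the noisy power method \cite{HP,AL} store only $O(r)$ vectors. They treat the vectors $y_k$ as statistical samples, and their gap-free sample bounds are at least quadratic in the inverse accuracy. Subspace iteration and Krylov methods \cite{MM} need fewer products, but they choose their steps adaptively and cannot be run on a given stream. To the best of our knowledge, no method has been shown to combine the number of pairs of the Nystr\"om method with a memory that is independent of the accuracy.

In the first part of this paper, we determine which combinations of update and norm can converge at all. Only SR1 with the trace norm remains, and we show that with Gaussian steps it does attain the optimal error. We then prove that it reaches the factor $4m/(4m-r)$ in a number of steps that depends on neither the dimension nor the spectrum. This is below the Nystr\"om factors above for all $m\ge r$, and for $m=r$ it replaces $r+1$ by $4/3$. Examples show that random pivots can stall at exactly this factor.

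In the second part, we remove the constant factor. We add a step that aggregates many curvature pairs into $m$ pairs before an update is made. The resulting algorithm reaches the factor $1+\varepsilon$ at rank $m$ with $O(m)$ stored vectors, and it reads as many Gaussian pairs as the Nystr\"om method up to logarithmic factors.

\section{Limits of repeated reductions}

Throughout, $G\succ0$ is the Hessian of a quadratic function, so that $y_k=Gs_k$, and $n\ge2m+2$. Eigenvalues $\lambda_i(\cdot)$ are indexed in nonincreasing order. For $M\succeq0$, the matrix $[M]_m$ is obtained by setting all but the $m$ largest eigenvalues to zero. The Schatten $p$-norm is the $l^p$ norm of the singular values. For $p=1,2,\infty$ it is the trace norm $\|\cdot\|_*$, the Frobenius norm $\|\cdot\|_F$ and the induced $l^2$ norm $\|\cdot\|_2$, respectively.

We call $X$ a \emph{$p$-reduction} of a symmetric matrix $\widehat B$ if two conditions hold. First, $X$ is a nearest point of $\LM$ to $\widehat B$ in the Schatten $p$-norm. Second, in some orthonormal eigenbasis of $\widehat B$, it is obtained by keeping $m$ eigenvalues and replacing the others by a common value. Such a matrix always exists by \cite[Theorem 1 and Proposition 2.1]{BJ}. Since the orthogonal group is compact, the relation is preserved when $X$ and $\widehat B$ both pass to a limit.

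\subsection{Combinations of updates and norms that cannot converge}

Let $a=s^Ty$ and $a'=s^TBs$. The Broyden update with parameter $\phi$ adds to $B$ the correction
\begin{equation}\label{eq:broyden}
\begin{bmatrix}y&Bs\end{bmatrix}
\begin{bmatrix}1/a+\phi a'/a^2&-\phi/a\\-\phi/a&(\phi-1)/a'\end{bmatrix}
\begin{bmatrix}y&Bs\end{bmatrix}^T .
\end{equation}
BFGS corresponds to $\phi=0$ and DFP to $\phi=1$. The SR1 update adds $(y-Bs)(y-Bs)^T/(a-a')$.

\begin{theorem}\label{thm:only}
Let $m\ge2$, $G\notin\LM$ and $1\le p\le\infty$, and let the vectors $s_k/\|s_k\|_2$ be dense in the unit sphere. Let $\widehat B_{k+1}$ be obtained from $B_k$ by either a Broyden update with fixed $\phi$ or the SR1 update, with nonzero denominators, and let $B_{k+1}$ be a $p$-reduction of $\widehat B_{k+1}$. If $B_k$ converges to a matrix $X$, then the update is SR1, $p=1$, and $G-X$ is semidefinite.
\end{theorem}

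\begin{proof}
We have $X\in\LM$, so $G$ is not a multiple of $X$. Let $\beta$ be the unique eigenvalue of $X$ with multiplicity at least $n-m$.

Suppose that $X=\beta I$. The corrections have rank at most two, so $\beta I+\widehat B_{k+1}-B_k\in\LM$. Hence $\|\widehat B_{k+1}-B_{k+1}\|\le\|B_k-\beta I\|\to0$ and $\widehat B_{k+1}\to X$. The secant equations $\widehat B_{k+1}s_k=Gs_k$ then give $X=G$, a contradiction. Thus $X$ has an eigenvector $v$ with an eigenvalue different from $\beta$.

Let $s$ be a unit vector for which the update of $X$ is defined, and let $E(s)$ be the correction. Passing to a subsequence with $s_k/\|s_k\|_2\to s$ shows that $X$ is a $p$-reduction of $X+E(s)$. The common value in this reduction is $\beta$, so $v$ lies in the span of the eigenvectors whose eigenvalues are kept. Therefore $E(s)v=0$.

Consider a Broyden update. The middle matrix in \eqref{eq:broyden} has determinant $((\phi-1)a-\phi a')/(a^2a')$. The four polynomials $s^TXs$, $v^TGs$, $s^T((\phi-1)G-\phi X)s$ and the Gram determinant of $(Gs,Xs)$ are all nonzero, because $X\ne0$ and $G$ is not a multiple of $X$. Choose $s$ where none of them vanishes. Then $E(s)v=0$ forces $v^TGs=0$, a contradiction.

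The update is thus SR1, and $E(s)$ has rank one. It is diagonal in the basis of the reduction, so the replaced eigenvalues of $X+E(s)$ are $\beta,\dots,\beta,\beta+\delta$ with $\delta\ne0$. If $p>1$, moving the common value slightly towards $\beta+\delta$ lowers the distance. Hence $p=1$. Finally, $E(s)\in\LM$ is no nearer to $X+E(s)$ than $X$ is, so $\|E(s)\|_*\le\|X\|_*$. This says that
\[
\|(G-X)s\|_2^2\le\|X\|_*\,|s^T(G-X)s|,
\]
which extends to all $s$ by continuity and is impossible if $G-X$ is indefinite.
\end{proof}

In particular, the matrix recursions of the methods LF-BFGS and L2-BFGS in \cite{BJ} have no limit along such steps. This concerns the matrices only, and says nothing against the convergence of the iterates of those methods.

\subsection{SR1 updates with reductions in the trace norm}

We now turn to the remaining combination. Let $\alpha$ be a known number with $A:=G-\alpha I\succeq0$, such as zero or a regularization parameter. We write
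\[
\lambda_i=\lambda_i(A),\qquad T_r=\sum_{i>r}\lambda_i .
\]
By Mirsky's theorem, $T_r$ is the trace norm distance from $G$ to the matrices $\alpha I+L$ with $L$ of rank at most $r$. Let $B_k=\alpha I+L_k$, $R_k=G-B_k=A-L_k$ and $t_k=\tr R_k$, where
\begin{equation}\label{eq:rec}
L_0=0,\qquad L_{k+1}=[L_k+c_kc_k^T]_m,\qquad c_k=\frac{R_ks_k}{\sqrt{s_k^TR_ks_k}},
\end{equation}
and $c_k=0$ if $R_ks_k=0$. Since $R_ks_k=y_k-B_ks_k$, the recursion uses only the curvature pairs. It keeps $m$ vectors between iterations and costs $O(nm^2)$ operations per step.

Call $L$ \emph{admissible} if $0\preceq L\preceq A$ and $L$ has rank at most $m$. For an admissible $L$, let $R=A-L$, $t=\tr R=\|R\|_*$ and $\mu_i=\lambda_i(R)$. Let $b_1\le\dots\le b_m$ be the $m$ largest eigenvalues of $L$ in \emph{increasing} order, and let $P$ be the orthogonal projector onto $m$ corresponding eigenvectors.

\begin{proposition}\label{prop:gain}
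Every $L_k$ is admissible, and $B_{k+1}$ is a $1$-reduction of the SR1 update of $B_k$. The discarded eigenvalue $\delta$ is at most $\lambda_{m+1}$. With $P$ and $b_1$ taken at $L_k$,
\begin{equation}\label{eq:gain}
t_k-t_{k+1}=\|c_k\|_2^2-\delta\ \ge\ \max\{\|Pc_k\|_2^2,\ \|c_k\|_2^2-b_1\}.
\end{equation}
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $c_kc_k^T\preceq R_k$. Hence $L_{k+1}\preceq L_k+c_kc_k^T\preceq A$, which gives admissibility and $\delta\le\lambda_{m+1}$. Interlacing gives $\delta\le b_1$. The min-max principle, applied on the null space of $P$, gives $\delta\le\|(I-P)c_k\|_2^2$. This proves \eqref{eq:gain}.

The updated matrix $B_k+c_kc_k^T$ has $m+1$ eigenvalues that are at least $\alpha+\delta$, and the other $n-m-1$ equal $\alpha$. Any $n-m\ge m+2$ eigenvalues include one from each group, so replacing them by a common value costs at least $\delta$ in the trace norm. Truncation costs exactly $\delta$.
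\end{proof}

The next lemma bounds the distance from optimality by the quantities that govern the decrease in \eqref{eq:gain}.

\begin{lemma}\label{lem:excess}
Let $L$ be admissible, $1\le r\le m$ and $w=\max\{\|RP\|_F^2,\ \|R\|_F^2-b_1t\}$. Then
\begin{align}
t-T_r&\le\frac{r}{4m}\,t+\sqrt{rw},\label{eq:exA}\\
t-T_m&\le\sqrt{2m}\,\|RP\|_F+\sum_{i=1}^m(\mu_i-b_i)_+ .\label{eq:exB}
\end{align}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projector onto $r$ leading eigenvectors of $A$. Then
\[
t-T_r=\tr(\Pi A)-\tr L=\tr(\Pi R)-\tr((I-\Pi)L).
\]
Put $z=\|\Pi(I-P)\|_F^2\in[0,r]$, so that $\|\Pi P\|_F^2=r-z$. Since $L\succeq b_1P$,
\[
\tr((I-\Pi)L)\ge b_1(m-r+z)\ge b_1zm/r .
\]
Let $x_1=\|RP\|_F$ and $x_2=(\|R(I-P)\|_F^2-b_1t)_+^{1/2}$. Then $x_1^2+x_2^2=w$ and $\|R(I-P)\|_F\le x_2+\sqrt{b_1t}$. Splitting $R=RP+R(I-P)$ and using the Cauchy--Schwarz inequality twice gives
\[
\tr(\Pi R)\le\sqrt{r-z}\,x_1+\sqrt z\,\bigl(x_2+\sqrt{b_1t}\bigr)\le\sqrt{rw}+\sqrt{b_1zt}.
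\]
Now \eqref{eq:exA} follows from $\sqrt{b_1zt}-b_1zm/r\le rt/(4m)$.

For \eqref{eq:exB}, take $r=m$ and $A'=L+(I-P)R(I-P)$. We have $\|A-A'\|_F\le\sqrt2\,\|RP\|_F$, and so $\tr(\Pi A)\le\tr(\Pi A')+\sqrt{2m}\,\|RP\|_F$. The matrix $A'$ is block diagonal. If $j$ of its $m$ largest eigenvalues come from the second block, then $\tr(\Pi A')\le\tr L+\sum_{i\le j}(\mu_i-b_i)$.
\end{proof}

We consider two rules for the steps. With \emph{Gaussian steps}, the $s_k$ are independent standard normal vectors. With \emph{random pivots}, $s_k=e_i$ with probability $(R_k)_{ii}/t_k$ as in \cite{CETW}, which requires the diagonal of $G$. Let $\E_k$ denote expectation given the past. The two lower bounds in \eqref{eq:gain} have the form $s_k^T\Theta s_k/s_k^TR_ks_k$, with $\Theta=R_kPR_k$ and $\Theta=R_k^2-b_1R_k$. For random pivots, such a ratio has mean $\tr\Theta/t_k$. For Gaussian steps, we use Lemma~\ref{lem:ratio} in the appendix. Whenever $t_k>0$, we obtain
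\begin{equation}\label{eq:mean}
\E_k(t_k-t_{k+1})\ge\chi\,\frac{w_k}{t_k},\qquad
\chi=\begin{cases}1&\text{for random pivots,}\\1/32&\text{for Gaussian steps.}\end{cases}
\end{equation}

\subsection{Convergence to an optimal approximation}

\begin{theorem}\label{thm:limit}
With Gaussian steps, $\|G-B_k\|_*$ decreases to $T_m$ almost surely, and every accumulation point of $L_k$ is a truncation $[A]_m$. If $\lambda_m>\lambda_{m+1}$, then $B_k\to\alpha I+[A]_m$ almost surely.
\end{theorem}

\begin{proof}
The nonnegative terms $\E_k(t_k-t_{k+1})$ have expected sum at most $t_0$, so they tend to zero almost surely. By \eqref{eq:mean}, $\|RP\|_F\to0$ along the sequence.

Fix $\gamma>0$, and suppose that $\mu_1\ge b_1+2\gamma$ at step $k$. Let $\xi$ be the coordinate of $s_k$ along a leading eigenvector of $R_k$, and let $s'$ be the orthogonal part. Then
\[
s_k^T\bigl(R_k^2-(b_1+\gamma)R_k\bigr)s_k\ge\mu_1\bigl(\gamma\xi^2-s'^TR_ks'\bigr).
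\]
By independence and Markov's inequality, this is nonnegative with probability at least $\frac12\Prob(\gamma\xi^2\ge2t_0)$. In that event, \eqref{eq:gain} gives $t_k-t_{k+1}\ge\gamma$. The resulting lower bound on $\E_k(t_k-t_{k+1})$ is positive and independent of $k$, so there are only finitely many such steps. Thus $(\mu_1-b_1)_+\to0$. Since $\mu_i-b_i\le\mu_1-b_1$, \eqref{eq:exB} gives $t_k\to T_m$.

An accumulation point $L$ is admissible and satisfies $\sum_{i\le m}\lambda_i=\tr L\le\tr(PA)\le\sum_{i\le m}\lambda_i$. Equality implies that $P$ projects onto leading eigenvectors of $A$ and that $RP=0$. Hence $L=AP$ is a truncation $[A]_m$, which is unique when $\lambda_m>\lambda_{m+1}$.
\end{proof}

The trace norm reduction never changes the shift. Two copies of the recursion nevertheless solve the nearest matrix problems of \cite{BJ}, in which the shift is free and the low-rank term may be indefinite.

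\begin{corollary}
Suppose that bounds $\alpha I\preceq G\preceq\omega I$ are known, and let $\|\cdot\|$ be the Frobenius norm or the $l^2$ norm. From one pass over Gaussian pairs, with $O(m)$ stored vectors, one can compute $X_k\in\LM$ such that $\|G-X_k\|\to\min_{X\in\LM}\|G-X\|$ almost surely.
\end{corollary}

\begin{proof}
By \cite[Theorems 3 and 4]{BJ}, a nearest matrix is among the $m+1$ candidates $\beta I+\sum_i(\nu_i-\beta)v_iv_i^T$, where the sum is over the $j$ largest and the $m-j$ smallest eigenpairs $(\nu_i,v_i)$ of $G$. In the $l^2$ norm, $\beta$ and the distance are the midpoint and the half-length of the interval spanned by the remaining eigenvalues. In the Frobenius norm, $\beta=(\tr G-\sum_i\nu_i)/(n-m)$, and the squared distance is $\|G\|_F^2-\sum_i\nu_i^2-(n-m)\beta^2$. The candidates, and the differences needed to compare them, are thus continuous functions of $\tr G$ and of $m+1$ eigenpairs at each end of the spectrum.

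Run \eqref{eq:rec} with memory $m+1$ on both $G-\alpha I$ and $\omega I-G$, and estimate $\tr G$ by the running mean of $s_k^Ty_k$. Let $X_k$ be the best candidate according to these estimates. By Theorem~\ref{thm:limit} and the law of large numbers, every accumulation point of $X_k$ is a nearest matrix.
\end{proof}

\section{Error bounds for finitely many updates}

\subsection{An upper bound}

We first need a rough estimate that does not depend on the size of the leading eigenvalues. Its proof compares the first $r$ residual traces with $\lambda_1,\dots,\lambda_r$, a device that is also used for the method without reductions in \cite{KI}.

\begin{lemma}\label{lem:warm}
Let $1\le r\le m$ and $k_0(r)=r+8+\lceil\log_2(e(65r)^r)\rceil$. With either rule for the steps, $\E t_k\le160\,rT_r$ for all $k\ge k_0(r)$.
\end{lemma}

\begin{proof}
Fix $\tau>T_r$, and let $D_k=\det(I+R_k/\tau)\ge1$ and $\kappa=64r\tau$. Subtracting $c_kc_k^T$ from $R_k$ multiplies the determinant by
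\[
1-c_k^T(\tau I+R_k)^{-1}c_k=\frac{s_k^TFs_k}{s_k^TR_ks_k},\qquad F=\tau R_k(\tau I+R_k)^{-1}.
\]
Since $R_k\preceq A$, we have $\tr F\le r\tau+T_r\le2r\tau$. The reduction adds back a rank one matrix of norm at most $\lambda_{m+1}\le\tau$, which at most doubles the determinant. Hence $\E_k(D_{k+1}/D_k)^{1/4}\le(\kappa/t_k)^{1/4}$, by Jensen's inequality for random pivots and by Lemma~\ref{lem:ratio} for Gaussian steps. It follows that $(D_k\prod_{i<k}(t_i/\kappa))^{1/4}$ is a supermartingale. Moreover,
\[
D_0\le e\prod_{i=1}^r(1+\lambda_i/\tau)\le e(65r)^r\prod_{i=1}^r\max\{1,\lambda_i/\kappa\}.
\]
We have $t_{i-1}\ge\lambda_i$, because $L_{i-1}$ has rank less than $i$. If $t_k\ge x\kappa$ with $x\ge2$, monotonicity therefore gives $\prod_{i<k}(t_i/\kappa)\ge x^{k-r}\prod_{i\le r}\max\{1,\lambda_i/\kappa\}$. By Markov's inequality,
\[
\Prob(t_k\ge x\kappa)\le\bigl(e(65r)^rx^{r-k}\bigr)^{1/4}\le x^{-2}.
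\]
Integration gives $\E t_k\le\frac52\kappa$. Now let $\tau\to T_r$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $1\le r\le m$ and $0<\varepsilon\le1$. With Gaussian steps or random pivots,
\[
\E\|G-B_k\|_*\le(1+\varepsilon)\,\frac{4m}{4m-r}\,T_r
\quad\text{for all}\quad
k\ge k_0(r)+\frac{2r}{\chi}\Bigl(\frac1\varepsilon+\log\frac{160r}{\varepsilon}\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:warm}, we may assume that $T_r>0$. Let $\theta=1-r/(4m)\ge3/4$ and $T'=T_r/\theta$. Inequality \eqref{eq:exA} gives $w_k\ge\theta^2(t_k-T')_+^2/r$. By \eqref{eq:mean},
\[
\E_kt_{k+1}\le t_k-\frac{\chi}{2r}\,\frac{(t_k-T')_+^2}{t_k}.
\]
The last fraction is convex in $t_k$. By Jensen's inequality, $u_k=\E t_k/T'-1$ therefore satisfies $u_{k+1}\le u_k-\frac{\chi}{2r}u_k^2/(1+u_k)$ when $u_k>0$. The function $\log u-1/u$ is concave with derivative $(1+u)/u^2$, so it decreases by at least $\chi/(2r)$ per step as long as the sequence stays positive. Since $u_k$ is nonincreasing and $u_{k_0}\le160r$, we get $u_k\le\varepsilon$ for the stated $k$.
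\end{proof}

The scalar recurrence is of the same type as the one for randomly pivoted Cholesky in \cite{CETW}. Lemma~\ref{lem:excess} shows that all the reductions together only move its fixed point from $T_r$ to $T_r/\theta$. Sampling from the residual and then discarding the least useful component is also the idea of the local search for $k$-means in \cite{LS}.

\subsection{Sharpness of the constant}

\begin{theorem}\label{thm:sharp}
Let $1\le r\le m$ and $\rho<4m/(4m-r)$. There is a matrix $A\succ0$ for which, with random pivots and with positive probability, $t_k\ge\rho T_r$ for all $k$. If $r=m$, the probability can be made at least $m/(m+5)$.
\end{theorem}

\begin{proof}
Let $\lambda=2m/r$ and $0<\eta<1$, and define the $N\times N$ matrix
\[
W=\frac1N\bigl(\lambda\mathbf 1\mathbf 1^T+(\lambda^2-\lambda+\eta)I\bigr).
\]
Its trace is $\lambda^2+\eta$, and its largest eigenvalue exceeds $\lambda$. A pivot in $W$ gives a vector $c$ with $\|c\|_2^2=\tr(W^2)/\tr W$, which tends to $\lambda^2/(\lambda^2+\eta)$ as $N\to\infty$. Fix $N$ so large that $\|c\|_2<1$.

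Let $A$ be the direct sum of $I_m$ and $r$ copies of $W$. With positive probability, the first $m$ pivots lie in the first block, and then $L_m=I_m\oplus0$. Every later $c_k$ is orthogonal to this block and has norm less than one, so it is discarded entirely. The error stays at $t=r(\lambda^2+\eta)$, while $T_r\le m+t-r\lambda=t-m$. As $\eta\to0$, the ratio $t/(t-m)$ tends to $4m/(4m-r)$.

For $r=m$, so that $\lambda=2$, take instead $A=M\oplus W$ with the $m\times m$ block $M=\Lambda(I-\mathbf 1\mathbf 1^T/m)+\mathbf 1\mathbf 1^T/m$, and let $\Lambda\to\infty$. Before each of the first $m-1$ pivots, the residual of $M$ has trace at least $\Lambda$. These pivots therefore lie in $M$ with probability tending to one. The remaining Schur complement is $1/(M^{-1})_{ii}\to m$, so the next pivot lies in $M$ with probability tending to $m/(m+4+\eta)$. Then $L_m=M\oplus0$ has $b_1=1$, and the recursion stalls as before, with $t=4+\eta$ and $T_m\le3+\eta$.
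\end{proof}

Since $t_k\ge T_m$ always holds, the second example shows that no constant below $4/3$ is valid in expectation for all $m$, however many pivots are used.

Gaussian steps leave such states by Theorem~\ref{thm:limit}, but they can be slow to do so. Take the first example with $r=m$, and start from $L=I_m\oplus0$. As $N\to\infty$, $\|c\|_2^2$ tends in distribution to $4\zeta/(2\zeta+m(2+\eta))$, where $\zeta$ is chi-squared with $m$ degrees of freedom. The matrix then changes only if $\zeta\ge m(1+\eta/2)$, which has exponentially small probability in $m$.

\section{An algorithm with aggregated curvature pairs}

The recursion stalls when an eigenvector of the residual deserves a place in memory, but no single pair reveals enough of it to survive a reduction. A linear combination of curvature pairs is again a curvature pair. We use this to collect such directions over many pairs before making an update. The steps are Gaussian throughout this section.

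\subsection{Description of the algorithm}

Let $0<\varepsilon\le1$, $\ell=\lceil C_0\log(2m/\varepsilon)\rceil$ and $K=48m\ell^2/\varepsilon$. The absolute constant $C_0$ is chosen so large that
\begin{equation}\label{eq:ell}
\ell\ge16,\qquad (5/4)^\ell>K,\qquad e^{\ell/32}\ge8\ell K,\qquad e^{\ell/16}>400m^2K .
\end{equation}
Given an admissible $L$, each pair provides $Rs=y-\alpha s-Ls$. A \emph{sweep} consists of the following steps.
\begin{enumerate}
\item Read 16 pairs, and let $\bar t$ be twice the mean of $s^TRs$.
\item Draw $j$ from the powers of two in $[1,m]$, $i$ from $\{1,\dots,\ell\}$ and $h$ from $\{\ell,\dots,2\ell-1\}$, uniformly and independently. Set $\gamma=2^{-i}\bar t$ and $\sigma=b_j+h\gamma$. Return $L$ unchanged unless $2^i\le K$ and $0<\sigma\le\bar t$.
\item Read $m$ pairs, and store them as $n\times m$ matrices $S$ and $Y=RS$.
\item Repeat the following $q=\lceil\ell\sigma/\gamma\rceil$ times. Read a batch of $N=\lceil\ell\bar t/\sigma\rceil$ pairs, and set
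\[
\begin{bmatrix}S\\Y\end{bmatrix}\leftarrow\begin{bmatrix}S\\Y\end{bmatrix}+\frac1{N\sigma^2}\sum_{s\text{ in the batch}}\begin{bmatrix}s\\Rs\end{bmatrix}(Rs-\sigma s)^TY .
\]
\item Return $[L+C]_m$, where $C=Y(S^TY)^\dagger Y^T$.
\end{enumerate}
Step 4 is a relative of the noisy power method \cite{HP}, with a fixed threshold $\sigma$. Its sum can be accumulated one pair at a time, so a sweep stores $O(m)$ vectors.

Step 5 is a block SR1 update followed by a truncation. The relation $Y=RS$ is preserved in step 4, so $C=R^{1/2}P_XR^{1/2}$, where $P_X$ is the orthogonal projector onto the range of $X=R^{1/2}S$. Hence $0\preceq C\preceq R$. A sweep thus returns an admissible matrix and never increases the error.

The complete algorithm begins with $k_0(m)$ steps of \eqref{eq:rec}. It then performs $\lceil256m\ell^5/\varepsilon\rceil$ iterations. Each of them is a sweep with probability $\varepsilon/(2m)$, and a step of \eqref{eq:rec} otherwise.

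\subsection{Analysis of the algorithm}

Ordinary steps make progress when the first term in \eqref{eq:exB} is large. We show that sweeps do so when the second term is large.

\begin{lemma}\label{lem:sweep}
Let $L$ be admissible and $\Delta=t-T_m>0$. Suppose that $\Delta\ge\varepsilon t/2$ and $\sum_{i\le m}(\mu_i-b_i)_+\ge\Delta/2$. Then a sweep decreases $t$ by at least $\Delta/(16\ell)$ with probability at least $1/(8\ell^3)$.
\end{lemma}

\begin{proof}
The proof has three parts. We first find parameters for which few eigenvalues of $R$ lie just above $\sigma$. We then show that the batches amplify many of the directions above $\sigma$, and finally that the random starting block captures them.

\emph{Choice of parameters.} The variance of $s^TRs$ is at most $2t^2$. By Chebyshev's inequality, $t\le\bar t\le3t$ with probability at least $1/2$, and we assume this from now on.

The differences $\mu_i-b_i$ are nonincreasing in $i$. Group them into at most $\ell$ dyadic blocks. This gives a power of two $j\le m$ such that $g=\mu_j-b_j$ satisfies $jg\ge\Delta/(2\ell)$. In particular, $\varepsilon t/(4m\ell)\le g\le t$. There is an integer $i\ge1$ for which
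\[
\frac{g}{4\ell}<\gamma\le\frac{g}{2\ell},
\]
and it satisfies $t/\gamma\le2^i\le12\ell t/g\le K\le2^\ell$.

Let $\nu(x)$ be the number of eigenvalues of $R$ that are at least $x$. Then $\nu(b_j+2\ell\gamma)\ge j$ and $\nu(b_j+\ell\gamma)\le t/\gamma<(5/4)^\ell$. Hence there is an $h\in\{\ell,\dots,2\ell-1\}$ such that
\[
\nu(\sigma)\le\tfrac54J,\qquad\text{where }J:=\nu(\sigma+\gamma)\ge j .
\]
Also $0<\sigma\le\mu_j\le\bar t$, so the sweep does not return early. The triple $(j,i,h)$ is drawn with probability at least $\ell^{-3}$, and we condition on it. Note that $N\ge\ell$, $q\le2\ell K$ and $J\le t/\sigma\le N/16$.

\emph{Effect of the batches.} Let $Q=R-\sigma I$, and let $\Omega\in\mathbb R^{n\times N}$ contain the steps of a batch. The batch replaces $X$ by $MX$, where $M=I+(N\sigma^2)^{-1}R^{1/2}\Omega\Omega^TR^{1/2}Q$. Expanding gives
\begin{equation}\label{eq:MQM}
M^TQM=Q+\frac1{N\sigma^2}\,QR^{1/2}\Omega\Bigl(2I+\frac{\Omega^TRQ\,\Omega}{N\sigma^2}\Bigr)\Omega^TR^{1/2}Q .
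\end{equation}
The negative part of $RQ$ has $l^2$ norm at most $\sigma^2/4$ and trace at most $\sigma t\le N\sigma^2/16$. By Theorem~\ref{thm:gauss}(a) with $u=\sqrt N/2$, the matrix in parentheses is therefore at least $I$, except with probability $e^{-N/8}$. In particular, $M^TQM\succeq Q$.

Let $U$ contain orthonormal eigenvectors for the $J$ largest eigenvalues of $R$. Let $V$ be the image of $U$ under the matrices $M$ of the earlier batches, and put $H=V^TQV$ and $H_+=V^TM^TQMV$. Initially, $H\succeq\gamma I$. Since $\Omega$ is independent of $V$, we may apply Theorem~\ref{thm:gauss}(b) with $u=\sqrt N/4$ on the range of $R^{1/2}QV$. Together with \eqref{eq:MQM}, this gives
\begin{equation}\label{eq:H}
H_+\succeq H+\frac1{4\sigma^2}V^TQRQV,
\end{equation}
except with a further probability $e^{-N/32}$. By \eqref{eq:ell}, both estimates hold for all $q$ batches with probability at least $1/2$. We assume that they do.

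Let $Q_0$ be the part of $Q$ that belongs to its eigenvalues in $[0,\gamma)$. Its rank is at most $J/4$, and comparing eigenvalues shows that $QRQ\succeq\sigma\gamma(Q-Q_0)$. With $a=\gamma/(4\sigma)\le1/4$, inequality \eqref{eq:H} yields
\[
H_+\succeq H\qquad\text{and}\qquad H_+\succeq(1+a)H-aV^TQ_0V .
\]
Let $d=\lceil J/2\rceil$, and let $W$ be any $J\times d$ matrix with orthonormal columns. The eigenvalues of the pencil $(W^TH_+W,\,W^THW)$ are all at least $1$, and at least $d-J/4\ge d/2$ of them are at least $1+a$. Hence
\[
\det(W^TH_+W)\ge(1+a)^{d/2}\det(W^THW).
\]
The minimum of $\det(W^THW)$ over $W$ is the product of the $d$ smallest eigenvalues of $H$. This product thus grows by a factor of at least $(1+a)^{d/2}$ in each batch. After the last batch, the $d$th smallest eigenvalue is at least
\[
\gamma(1+a)^{q/2}\ge\gamma e^{aq/4}\ge\gamma e^{\ell/16}.
\]
The same bound then holds for the $J-d+1\ge d$ largest eigenvalues.

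\emph{The starting block.} Let $\bar M$ be the product of all the matrices $M$, and let
\[
D=R^{1/2}\bigl(\bar M^TQ\bar M+\sigma I\bigr)R^{1/2}.
\]
Since $\bar M^TQ\bar M\succeq Q$, we have $D\succeq0$. The range of $U$ is invariant under $R$, and $R\succeq\sigma I$ there, so $\lambda_d(D)\ge\sigma\gamma e^{\ell/16}$. The Gaussian matrix $S_0$ read in step 3 is independent of the batches, and the final $X$ satisfies
\[
X^TQX=S_0^TDS_0-\sigma S_0^TRS_0 .
\]
Let $d'=\lceil j/2\rceil\le\min\{d,m\}$. The coordinates of $d'$ columns of $S_0$ along $d'$ leading eigenvectors of $D$ form a square Gaussian matrix. By Theorem~\ref{thm:gauss}(c), its smallest singular value is at least $1/(10\sqrt m)$ with probability at least $3/4$. By Markov's inequality, $\tr(S_0^TRS_0)\le4mt$ with probability at least $3/4$. So, with probability at least $1/2$,
\[
\lambda_{d'}(X^TQX)\ge\sigma\Bigl(\frac{\gamma e^{\ell/16}}{100m}-4mt\Bigr)>0,
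\]
where we used $t/\gamma\le K$ and \eqref{eq:ell}.

In this event, $P_XRP_X$ has $d'$ eigenvalues above $\sigma$, and so does $C$. The matrix $[L]_{m-d'}+[C]_{d'}$ has rank at most $m$ and lies below $L+C$. Hence
\[
\tr[L+C]_m-\tr L\ge d'\sigma-(b_1+\dots+b_{d'})\ge d'(\sigma-b_j)\ge\frac j2\,\ell\gamma\ge\frac{jg}8\ge\frac{\Delta}{16\ell}.
\]
The events used have probability at least $\frac12\cdot\ell^{-3}\cdot\frac12\cdot\frac12$.
\end{proof}

\begin{theorem}\label{thm:main}
The algorithm stores $O(m)$ vectors, reads each pair once, and reads
\[
O\Bigl(\frac m\varepsilon\log^8\frac{2m}\varepsilon\Bigr)
\]
Gaussian pairs in expectation. It returns $B=\alpha I+L\in\LM$ with $B\preceq G$ and
\[
\E\|G-B\|_*\le(1+2\varepsilon)\,T_m .
\]
\end{theorem}

\begin{proof}
Consider one iteration, with $\Delta=t-T_m$ before it and $\Delta_+$ after it. Suppose that $\Delta>\varepsilon T_m$, which implies $\Delta\ge\varepsilon t/2$. One of the two terms in \eqref{eq:exB} is at least $\Delta/2$. If it is the first, then by \eqref{eq:mean} an ordinary step has an expected decrease of at least $\Delta^2/(256mt)\ge\varepsilon\Delta/(512m)$. If it is the second, then by Lemma~\ref{lem:sweep} a sweep has an expected decrease of at least $\Delta/(128\ell^4)$. In both cases, the iteration has an expected decrease of at least $\eta\Delta$, where $\eta=\varepsilon/(256m\ell^4)$.

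Since $\Delta$ never increases, it follows that in every state
\[
\E[\Delta_+\mid L]-\varepsilon T_m\le(1-\eta)(\Delta-\varepsilon T_m).
\]
After the initial steps, $\E\Delta\le160mT_m$ by Lemma~\ref{lem:warm}. After $\lceil\ell/\eta\rceil$ iterations, $\E\Delta\le\varepsilon T_m+160me^{-\ell}T_m\le2\varepsilon T_m$.

A sweep reads at most $16+m+4\ell^22^i$ pairs if $2^i\le K$, and 16 pairs otherwise. The average over $i$ is at most $16+m+8\ell K=O(m\ell^3/\varepsilon)$. The expected number of sweeps is $O(\ell^5)$, and the ordinary steps read $O(m\ell^5/\varepsilon)$ pairs.
\end{proof}

\subsection{A note about the number of pairs}

Up to the logarithms, the count in Theorem~\ref{thm:main} cannot be improved by any method that always returns an admissible matrix, even with unlimited memory. Suppose that such a method reads the steps $S\in\mathbb R^{n\times k}$. The Nystr\"om matrix $A_S=AS(S^TAS)^\dagger S^TA$ produces the same pairs as $A$, so the output must satisfy $L\preceq A_S$.

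Take $A=I_m\oplus(T/N)I_N$ with $T=m/(4\varepsilon)$, and let $\Gamma$ consist of the first $m$ rows of $S$. As $N\to\infty$,
\[
\tr A_S\to\tr\bigl((\Gamma^T\Gamma+TI)^{-1}\Gamma^T\Gamma\bigr)\le\|\Gamma\|_F^2/T .
\]
In the limit, the expected error is at least $T+m-mk/T$, while $(1+2\varepsilon)T_m=T+m/2$. This forces $k\ge m/(8\varepsilon)$.

As noted in \cite{TYUC}, a sketch of $\Theta(m/\varepsilon)$ vectors is optimal when the matrix itself arrives as a stream of linear updates. Theorem~\ref{thm:main} shows that this storage is unnecessary when the matrix is fixed and the pairs are streamed.

\section{Conclusions and further work}

We have shown that repeated optimal reductions can give an optimal limited memory approximation of the Hessian, and that among the combinations considered this requires the SR1 update and the trace norm. That recursion is optimal in the limit for Gaussian steps and quickly approaches a factor of at most $4/3$, which is sharp for random pivots. With aggregated pairs, any relative accuracy is reached with $O(m)$ stored vectors and a nearly minimal number of pairs.

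The results concern a constant Hessian, random steps and exact arithmetic, and the finite-time bounds compare with the best approximation for a given shift. They do not give a convergence rate for an optimization method. The constants and the logarithmic factor in Theorem~\ref{thm:main} are large, and we have not tested the sweeps numerically. We also do not know whether the plain recursion \eqref{eq:rec}, started from zero with Gaussian steps, already reaches the factor $1+\varepsilon$ in polynomially many steps. Finite-time bounds with a free shift, and Hessians that vary between pairs, are other directions for further work.

\appendix
\section{Appendix}

\subsection{Results on Gaussian matrices and quadratic forms}

Parts (a) to (d) of the following theorem can be found in \cite[Section 10]{HMT}, \cite{DS}, \cite{SST} and \cite[Chapter 5]{Jan}, respectively.

\begin{theorem}\label{thm:gauss}
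Let $\Omega$ be a $J\times N$ matrix with independent standard normal entries, and let $u>0$.
\begin{itemize}
\item[(a)] If $F\succeq0$, then $\|F^{1/2}\Omega\|_2\le\sqrt{\tr F}+\|F\|_2^{1/2}(\sqrt N+u)$ with probability at least $1-e^{-u^2/2}$.
\item[(b)] If $J\le N$, the smallest singular value of $\Omega$ is at least $\sqrt N-\sqrt J-u$ with probability at least $1-e^{-u^2/2}$.
\item[(c)] If $J=N$, the smallest singular value of $\Omega$ is at least $u/\sqrt N$ with probability at least $1-2.35u$.
\item[(d)] Every polynomial $Z$ of degree at most two in the entries of $\Omega$ satisfies $(\E Z^4)^{1/4}\le3(\E Z^2)^{1/2}$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:ratio}
Let $s$ be a standard normal vector, and let $R\succeq0$ with $t=\tr R>0$. For every symmetric $\Theta$ and every $F\succeq0$,
\[
\E\,\frac{(s^T\Theta s)_+}{s^TRs}\ge\frac{\tr\Theta}{32\,t},\qquad
\E\Bigl(\frac{s^TFs}{s^TRs}\Bigr)^{1/4}\le\Bigl(\frac{16\tr F}{t}\Bigr)^{1/4}.
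\]
\end{lemma}

\begin{proof}
Let $Z=s^T\Theta s$ and $D=s^TRs$. For the first claim, we may assume that $\E Z=\tr\Theta>0$. H\"older's inequality gives $\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$. With Theorem~\ref{thm:gauss}(d), this yields $(\E Z^2)^{1/2}\le9\,\E|Z|\le18\,\E Z_+$. Since $\E D^2\le3t^2$, two applications of the Cauchy--Schwarz inequality give
\[
(\E Z_+)^2\le\E(Z_+/D)\,\E(Z_+D)\le\E(Z_+/D)\cdot18\sqrt3\,t\,\E Z_+ .
\]
The claim follows, because $18\sqrt3<32$ and $\E Z_+\ge\tr\Theta$.

For the second claim, $D/t$ is a convex combination of squares of standard normal variables $\xi$. By Jensen's inequality,
\[
\E(D/t)^{-1/3}\le\E|\xi|^{-2/3}=2^{-1/3}\Gamma(1/6)/\sqrt\pi<5/2 .
\]
H\"older's inequality bounds the expectation in the claim by $(\tr F)^{1/4}(\E D^{-1/3})^{3/4}$, and $(5/2)^3<16$.
\end{proof}

\end{document}
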